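# A Short Convergence Proof for Bounding Retrospective Approximation, with Two Necessary Corrections

Claude

*Autonomous unpublished manuscript*

Bounding RA is the retrospective-approximation algorithm of Pasupathy and Schmeiser for stochastic root finding in $q$ dimensions. Their main theorem says that its solutions eventually stay near the root. It assumes that the underlying function is continuous, strictly increasing, and conservative, and that the sample paths are increasing, conservative, cross the target, and converge uniformly. Under these assumptions we give a short, self-contained convergence proof based on one inequality for a convex potential.

The printed statement needs two corrections, each forced by an example. First, the limiting response tolerance $\eta$ must be small relative to the accuracy sought. Second, if the solution may be any point of the returned polytope, the iterates can diverge. When the solution is the polytope's base vertex, we show with no further assumption that the limiting residual is at most $\sqrt q\,\eta$, and this bound is sharp. For an arbitrary point of the polytope, the bound holds if the function is uniformly continuous or if the averaged iterates are bounded. The last condition is also necessary for the solutions to stay near the root.

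Categories and Subject Descriptors: G.1.5 [**Numerical Analysis**]: Roots of Nonlinear Equations; G.3 [**Mathematics of Computing**]: Probability and Statistics

Additional Key Words and Phrases: Stochastic root finding, retrospective approximation, sufficient decrease

## 1. INTRODUCTION

Suppose that $g:\mathbb R\to\mathbb R$ is continuous and strictly increasing, and that we wish to solve $g(x)=\gamma$. Two nearby points with $g(a)\le\gamma\le g(b)$ settle the matter, because the root lies between them.

The Bounding RA algorithm of Pasupathy and Schmeiser [2009], henceforth PS, carries this idea to $\mathbb R^q$ and to functions observed through simulation. It looks for a small polytope whose image brackets $\gamma$ along $q$ orthogonal directions. When $q>1$, such a polytope can lie far from the root, so convergence depends on how the polytope was reached.

### 1.1 Motivation

The main result of PS is their Theorem 4.4. Its proof draws on five auxiliary results (their Lemmas 3.3, 4.1, and 4.3, and Theorems 4.2 and A1), three of which are proved in an electronic appendix. These involve an arc-length parameterization of the search trajectory, distance estimates for polytopes, and the inverse of $g$.

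Our aim is to replace this chain by one observation: *each move of the algorithm lowers a convex potential*. This gives termination of the inner search, and it also controls the iterates from one iteration to the next.

### 1.2 Problem Statement

*Given.* A target $\gamma\in\mathbb R^q$, and simulated functions $y_1,y_2,\ldots:\mathbb R^q\to\mathbb R^q$ that converge uniformly to an unknown function $g$ with probability one (w.p.1). Here $y_k$ is the sample path $\overline y_{m_k}(\cdot\,;\underline\omega_k)$ of PS, generated with sample size $m_k$.

*Find.* The point $x^*$ at which $g(x^*)=\gamma$.

### 1.3 Scope

We keep the hypotheses of PS, summarized in the abstract and listed as (A1)–(A3) in Section 4.2. Their theorem asserts that, for a given $\beta>0$, the solutions $X_k$ satisfy w.p.1
$$\|g(X_k)-\gamma\|\le\beta\quad\text{and}\quad\|X_k-x^*\|\le\beta\qquad\text{for all large }k.$$
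Read literally, this is false, for two reasons.

(1) The limiting tolerance $\eta$ must be chosen after $\beta$. PS make such a choice inside their proof, so this correction only records their intent.

(2) PS let $X_k$ be any point of the $k$th polytope, and argue that small bounding polytopes cannot escape to infinity. Example 5.2 shows that they can, however small $\eta$ is.

For $\eta$ small enough, Theorem 4.2 proves both assertions with no added hypothesis when $X_k$ is the base vertex of the polytope, a choice that PS allow. For any other choice, it proves that the two assertions hold exactly when the averaged iterates are bounded, and always when $g$ is uniformly continuous.

## 2. LITERATURE REVIEW

The relevant work falls into two groups: analyses of retrospective approximation, and the deterministic descent arguments from which we borrow.

### 2.1 Retrospective Approximation (RA)

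Chen and Schmeiser [2001] introduced RA for root finding in one dimension. The multidimensional Bounding RA algorithm was announced without proofs in Pasupathy and Schmeiser [2004] and analyzed in PS. We know of no convergence proof for it other than theirs. Pasupathy [2010] studies the choice of sample sizes and tolerances in general RA schemes. Newton et al. [2021] prove consistency of RA when the inner solver returns a point with a small sample gradient, a guarantee that a bounding polytope does not provide.

The closest antecedent of our argument is Theorem 4.5 of PS. It states that late iterations follow a descent path for $g$, but it comes after their Theorem 4.4 and is not used to prove it. We did not have access to their electronic appendix, and we use none of their results.

### 2.2 Descent and Direct Search

The convex potential of a monotone conservative field is classical [Rockafellar 1970, Section 24]. Counting successful steps by sufficient decrease, and bounding a gradient by unsuccessful steps in spanning directions, are standard in direct search [Kolda et al. 2003; Konečný and Richtárik 2014]. It is also well known that an inexact gradient yields descent while its error is smaller than the slope [Polyak 1987, Chapter 4]. Example 5.2 builds on the familiar stalling of coordinate searches in a sharp valley [Warga 1963].

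Our contribution is to recognize Bounding RA as a sufficient-decrease method, and to draw from this the short proof and the corrected statement.

## 3. BOUNDING RA ALGORITHMS

Subtracting $\gamma$ from $g$ and from every $y_k$ affects none of the assumptions, so from now on $\gamma=0$.

Iteration $k$ has a design tolerance $\epsilon_k>0$ and a response tolerance $\eta_k>0$. It runs the Bounding Algorithm (BA) on $y_k$, starting from $\overline X_{k-1}$, and obtains a polytope $P_k$. It then selects a *retrospective solution* $X_k\in P_k$ and forms the *root estimate* $\overline X_k$, a convex combination of $X_1,\ldots,X_k$. The initial guess $\overline X_0$ is arbitrary.

### 3.1 Definition of Bounding

A polytope is the convex hull of finitely many points, which we call its vertices.

*Definition 3.1.* The image of $P$ *bounds the target to within* $\eta_k$ if there is an orthonormal basis $d_1,\ldots,d_q$ such that, for each $j$, some vertices $a,b$ of $P$ satisfy
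$$y_k(a)^Td_j\le\eta_k\quad\text{and}\quad y_k(b)^Td_j\ge-\eta_k. \tag{1}$$

This is Definition 3.2 of PS, written as a pair of inequalities.

### 3.2 Solving the Sample-Path Problem

BA maintains a *base point* $Z$, initially $\overline X_{k-1}$. A *probe* of length $t>0$ evaluates $y_k$ at $Z+td$, where $d$ is a unit vector with $y_k(Z)^Td\le0$. The probe *succeeds* if
$$y_k(Z+td)^Td<-\eta_k, \tag{2}$$
and then $Z$ moves to $Z+td$. Otherwise the probe *fails*, and $Z$ stays where it is. The three operations of BA are as follows.

(1) *Graft.* Make probes of length at least $\epsilon_k$ until one fails. Call its endpoint $W_1$ and its direction $d_1$.

(2) *Prune.* While $\|W_1-Z\|>\epsilon_k$, probe the midpoint of $Z$ and $W_1$. If the probe fails, the midpoint becomes $W_1$.

(3) *Grow.* For $j=2,\ldots,q$, make a probe of length $\epsilon_k$ in a direction $d_j$ orthogonal to $d_1,\ldots,d_{j-1}$, and call its endpoint $W_j$. At the first success, go back to (1). If there is none, return the convex hull of $Z,W_1,\ldots,W_q$.

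BA may also stop earlier with a polytope that has $Z$ as a vertex, has diameter at most $\epsilon_k$, and satisfies Definition 3.1. We write $Z_k$ for the final base point and call it the *base vertex* of $P_k$. In all cases $P_k$ lies within distance $\epsilon_k$ of $Z_k$.

This description covers the listing in Section 3.3.3 of PS, where the base vertex is called $Z_0$, for every choice of directions and every step multiplier $c_2\ge1$. PS require $y_k(Z)^Td<0$. We also admit equality, so that a growing direction always exists. As in their listing, a fully grown polytope can have diameter $\sqrt2\,\epsilon_k$; rescaling $\epsilon_k$ removes this factor if desired.

## 4. CONVERGENCE OF BOUNDING RA ALGORITHMS

### 4.1 Outline of Convergence

Lemma 4.1 turns the test (2) into the decrease of a potential. Theorem 4.2 then follows in three steps.

— Descent on the potential of $y_k$ makes BA terminate.

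— Descent on the potential of $g$ keeps the polytopes in a bounded set.

— On a bounded set, (1) makes each of $q$ orthogonal components of $g$ small.

### 4.2 Convergence

A function $f:\mathbb R^q\to\mathbb R^q$ is *increasing* if $(f(b)-f(a))^T(b-a)\ge0$ for all $a,b$, and *strictly increasing* if the inequality is strict for $a\ne b$. For such $f$, the function $t\mapsto f(a+td)^Td$ is nondecreasing, so line integrals along segments exist. The function $f$ is *conservative* if its integral around closed loops vanishes; we need this only for triangles. A point $c$ is a *crossing root* of $f$ if $f(x)^T(x-c)>0$ for all $x\ne c$ near $c$.

The assumptions are those of PS.

(A1) The function $g$ is continuous, strictly increasing, and conservative, and $g(x^*)=0$.

(A2) W.p.1, every $y_k$ is increasing and conservative and has a crossing root, and $\Delta_k=\sup_x\|y_k(x)-g(x)\|\to0$.

(A3) The positive tolerances satisfy $\epsilon_k\to0$ and $\eta_k\to\eta>0$.

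PS also assume $\eta_k\ge\eta$, which we do not need.

LEMMA 4.1. *Let $f$ be increasing and conservative, with crossing root $c$, and put*
$$\Phi_f(x)=\int_0^1 f(c+t(x-c))^T(x-c)\,dt .$$
*Then $\Phi_f$ is nonnegative and convex, and for all $a,b$,*
$$\Phi_f(b)-\Phi_f(a)\le f(b)^T(b-a). \tag{3}$$

PROOF. For $x\neq c$, the integrand is nondecreasing and is positive for small $t>0$, so $\Phi_f\ge0$. Integrating around the triangle $c,a,b$ gives
$$\Phi_f(b)-\Phi_f(a)=\int_0^1f(a+t(b-a))^T(b-a)\,dt.$$
This integrand is largest at $t=1$, which proves (3). By (3), $\Phi_f(a)=\max_b\{\Phi_f(b)+f(b)^T(a-b)\}$, a maximum of affine functions of $a$. Hence $\Phi_f$ is convex. □

By (A1), $x^*$ is a crossing root of $g$. Write $\Phi=\Phi_g$, and for $r>0$ set
$$\mu(r)=\min_{\|u\|=1}g(x^*+ru)^Tu .$$
Strict monotonicity, continuity, and compactness give $\mu(r)>0$. For unit $u$, the quantity $g(x^*+tu)^Tu$ is nonnegative when $t\ge0$ and at least $\mu(r)$ when $t\ge r$. Therefore
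$$\|x-x^*\|\ge r\quad\Longrightarrow\quad\|g(x)\|\ge\mu(r)\ \text{ and }\ \Phi(x)\ge\mu(r)\,(\|x-x^*\|-r). \tag{4}$$

THEOREM 4.2. *Assume (A1)–(A3). Then the following statements hold w.p.1. At every iteration, BA terminates with a polytope $P_k$ whose image bounds the target to within $\eta_k$. Moreover,*
$$\limsup_{k\to\infty}\ \max_{x\in P_k}\|g(x)\|\le\sqrt q\,\eta \tag{5}$$
*in each of the following cases:*

(a) *$X_k$ is the base vertex $Z_k$ for every $k$;*

(b) *$X_k\in P_k$ is arbitrary, and $\{\overline X_k\}$ is bounded;*

(c) *$X_k\in P_k$ is arbitrary, and $g$ is uniformly continuous.*

*In each case, for every $\beta>0$,*

(i) *$\|g(X_k)\|\le\beta$ for all large $k$, provided $\sqrt q\,\eta<\beta$;*

(ii) *$\|X_k-x^*\|\le\beta$ for all large $k$, provided $\sqrt q\,\eta<\mu(\beta)$.*

*Conversely, if $\|X_k-x^*\|\le\beta$ for some $\beta$ and all large $k$, then (b) holds.*

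PROOF. Fix an outcome on which (A2) holds.

*Termination.* Every probe has length at least $\epsilon_k/2$. By (2) and (3), each success lowers $\Phi_{y_k}(Z)\ge0$ by at least $\eta_k\epsilon_k/2$, so there are finitely many successes. Each pass through the three operations contains finitely many failures, and only a success starts a new pass. Hence BA stops. An early stop satisfies (1) by definition. Otherwise $y_k(Z_k)^Td_j\le0$ and $y_k(W_j)^Td_j\ge-\eta_k$ for every $j$, which gives (1).

*Boundedness in cases (a) and (b).* Choose $k_0\ge2$ such that $\Delta_k\le\eta_k$ for all $k\ge k_0$. For these $k$, (2) implies $g(Z+td)^Td<0$, so by (3) each success also lowers $\Phi(Z)$. Thus
$$\Phi(Z_k)\le\Phi(\overline X_{k-1}),\qquad k\ge k_0. \tag{6}$$
In case (a), convexity bounds the right side by $\max_{i<k}\Phi(Z_i)$, so by induction $\Phi(Z_k)\le\max_{i<k_0}\Phi(Z_i)$. In case (b), the right side is bounded because (3) gives $\Phi(x)\le g(x)^T(x-x^*)$. In both cases $\{\Phi(Z_k)\}$ is bounded. By (4) so is $\{Z_k\}$, and hence so is $\bigcup_kP_k$.

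*Limit.* In all three cases, $g$ is now uniformly continuous on $\bigcup_kP_k$. Since the diameter of $P_k$ tends to zero,
$$e_k=\Delta_k+\max_{a,x\in P_k}\|g(a)-g(x)\|\to0 .$$
For $a,x\in P_k$ we have $\|y_k(a)-g(x)\|\le e_k$. The two inequalities in (1) therefore give $|g(x)^Td_j|\le\eta_k+e_k$ for every $j$. Summing squares yields $\|g(x)\|\le\sqrt q\,(\eta_k+e_k)$, which proves (5).

Assertion (i) follows from (5), and (ii) follows from (5) and (4) with $r=\beta$. The converse holds because convex combinations of a bounded sequence are bounded. □

## 5. POSTSCRIPT ON KEY ASSUMPTIONS

This section shows why the two corrections are needed. It plays no part in the proof above. Both examples are free of noise, meaning that $y_k=g$ for all $k$, so (A2) follows from (A1).

### 5.1 The Response Tolerance

*Example 5.1.* Let $g(x)=x$, $\eta_k=\eta$, $\overline X_0=(\eta,\ldots,\eta)^T$, and $X_k=Z_k$. Let BA probe with length $\epsilon_k$ along the negative coordinate directions. In every probe the left side of (2) equals $\epsilon_k-\eta$, so every probe fails. The base point never moves, and
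$$\|g(X_k)\|=\|X_k-x^*\|=\sqrt q\,\eta\qquad\text{for all }k.$$

Thus no fixed $\eta>0$ serves for all $\beta$, and the constant in (5) cannot be improved. The corresponding bound in the proof of PS is $4(\sqrt q+1)\eta$.

Our proof uses $\eta>0$ only to ensure that $\Delta_k\le\eta_k$ eventually. If instead $\eta_k\to0$ and this inequality holds eventually w.p.1, the same proof gives $X_k\to x^*$ w.p.1 in each of the cases (a)–(c).

### 5.2 The Choice of Retrospective Solution

The next example satisfies every hypothesis of Theorem 4.4 of PS and uses the weights they suggest. Yet $\|X_k\|\to\infty$ and $\|g(X_k)\|\ge\sqrt2$ for all $k$.

*Example 5.2.* Let $q=2$, let $\eta_k=\eta$ be any number in $(0,1)$, and let $g=(g_1,g_2)^T=\nabla F$, where
$$F(u,v)=\sqrt{1+u^2}+2\sqrt{v^2+e^{-2u}} .$$
The second term is convex, because $\sqrt{v^2+w^2}$ is convex and nondecreasing in $w\ge0$, and $w=e^{-u}$ is convex. The first term is strictly convex in $u$, and the second is strictly convex in $v$ for fixed $u$. So $F$ is smooth, strictly convex, and coercive, and (A1) holds.

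On the region $R=\{(u,v):u\ge1,\ |v|\ge e^{-u}\}$, consider
$$g_1=\frac{u}{\sqrt{1+u^2}}-\frac{2e^{-2u}}{\sqrt{v^2+e^{-2u}}},\qquad g_2=\frac{2v}{\sqrt{v^2+e^{-2u}}} .$$
Here $g_1$ is a difference of two numbers in $(0,1)$, while $g_2$ has the sign of $v$ and $|g_2|\ge\sqrt2$. Consequently, for $\sigma\in\{-1,1\}$ and the orthonormal pair $d_\pm=(\pm1,-\sigma)^T/\sqrt2$,
$$g^Td_+\ \text{ and }\ g^Td_-\ \text{ both have the sign of }-\sigma v\ \text{ on }R. \tag{7}$$

Take $m_k=2^{k-1}$ and $\overline X_k=\sum_{i\le k}m_iX_i/\sum_{i\le k}m_i$. Then
$$\overline X_k=\overline X_{k-1}+\lambda_k(X_k-\overline X_{k-1}),\qquad\lambda_k=\frac{2^{k-1}}{2^k-1}\in(\tfrac12,1].$$
Define
$$a_k=\frac1{\lambda_k}\Big(\frac1k+\frac1{k+1}\Big),\qquad\epsilon_k=\sqrt2\,a_k,\qquad u_1=5,\qquad u_{k+1}=u_k+\lambda_ka_k .$$
Then $\epsilon_k\to0$, $a_k\le3$, and $u_k\ge5+\log k$.

Start from $\overline X_0=(5,-1)^T$. We show by induction that BA can be run so that $\overline X_{k-1}=(u_k,(-1)^k/k)^T$ for every $k$.

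At iteration $k$, put $\sigma=(-1)^k$ and $Z=\overline X_{k-1}$. Graft along $d_+$ and grow along $d_-$, both with length $\epsilon_k$. The endpoints are
$$W_\pm=\big(u_k\pm a_k,\ -\sigma(a_k-1/k)\big)^T,\qquad\text{where }a_k-1/k\ge1/(k+1).$$
The points $Z$, $W_+$, and $W_-$ all satisfy $u\ge2+\log k$ and $|v|\ge1/(k+1)\ge e^{-u}$, so they lie in $R$. By (7), $g(Z)^Td_\pm<0$ and $g(W_\pm)^Td_\pm>0$. Both directions are therefore admissible, both probes fail, and no pruning occurs. BA returns the triangle with vertices $Z,W_+,W_-$. If it stops early, it returns the segment from $Z$ to $W_+$, whose image already bounds the target by (7). It cannot stop at the single point $Z$, since $\|g(Z)\|\ge\sqrt2>\sqrt2\,\eta$.

In either case choose $X_k=W_+$. Then
$$\overline X_k=Z+\lambda_k\epsilon_kd_+=\big(u_{k+1},\ -\sigma/(k+1)\big)^T,$$
which completes the induction. Since $X_k\in R$ and $u_k\to\infty$, we have $\|g(X_k)\|\ge\sqrt2$ and $\|X_k\|\to\infty$.

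The divergence comes from restarting toward the endpoint of a failed probe, which lets the iterates zigzag up a narrowing valley. Choosing the base vertex prevents this. The example has $\epsilon_k$ of order $1/k$, which the theorem of PS permits. We do not decide whether the faster decay recommended in their Section 7 rules out divergence for arbitrary $X_k\in P_k$.

## 6. SUMMARY OF RESULTS AND CONCLUDING REMARKS

(1) Under (A1)–(A3), the acceptance test of BA is a sufficient-decrease test for a convex potential. The single inequality (3) gives both termination and the control (6) across iterations.

(2) Under the same assumptions, with the base vertex as retrospective solution, the limiting residual is at most $\sqrt q\,\eta$ w.p.1, and the constant is sharp. Both conclusions of PS then hold whenever $\sqrt q\,\eta<\min\{\beta,\mu(\beta)\}$.

(3) For such $\eta$ and an arbitrary retrospective solution in $P_k$, the two conclusions hold w.p.1 if and only if the root estimates are bounded w.p.1. Boundedness is automatic for uniformly continuous $g$, but it can fail for smooth $g$. Implementations should therefore form the root estimate from base vertices, which requires no additional simulation.
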